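# Combinatorial Semi-Bandits without Monotonicity: The Regret of Polynomial-Time Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits whose reward is Lipschitz, but not necessarily monotone, in the unknown means. A regret of $\tilde O(\sqrt T)$ over $T$ periods is statistically achievable. For monotone rewards, it is achievable in polynomial time whenever the offline problem is polynomial-time solvable. We show that monotonicity cannot be removed from this statement: unless $\mathrm{NP}=\mathrm{RP}$, the optimal regret of polynomial-time policies is $\Theta(BM^{1/3}T^{2/3})$. Here $B$ bounds the size of a super arm, and $M$ given super arms cover the base arms. For rewards with smoothness $s\in[1,2]$, we show that the optimal exponent of $T$ is $2/(2+s)$. Finally, under the randomized Exponential Time Hypothesis, no polynomial-time policy with polylogarithmic regret can improve the gap dependence $\Delta^{-O(B)}$ of Thompson sampling to $\Delta^{-o(B)}$.

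## 1 Introduction

Many repeated decisions consist of choosing a set, such as the products to display or the links of a route. In a combinatorial semi-bandit, a learner selects a *super arm*, i.e. a set of *base arms*, in each period. She observes a random outcome from each selected base arm, and her expected reward is a known function of their unknown means. The super arms are too numerous to list, so she relies on an offline algorithm that finds the best one for any given means.

The standard policy calls the offline algorithm on upper confidence bounds. This requires the reward to be *monotone* in the means. Monotonicity fails when items compete with one another, or when a quantity has to be kept near a target. Three options then remain:

- Adding an exploration bonus to the reward gives a regret of $\tilde O(\sqrt T)$, but changes the optimization problem.
- Exploring first is efficient, but gives a regret of order $T^{2/3}$.
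- Thompson sampling is efficient and has logarithmic regret, but its bound contains a term exponential in the size of a super arm.

To our knowledge, it has remained open whether one policy can avoid all three drawbacks.

In this paper, we give a negative answer. We construct problems that can be solved exactly in polynomial time for every mean vector, but on which beating the $T^{2/3}$ rate is NP-hard. The lower bound is tight up to a universal constant. We then determine how the rate improves with the smoothness of the reward, and show that the exponential term of Thompson sampling is inherent. We also show that a single resource constraint creates the $T^{2/3}$ barrier even for monotone rewards.

## 2 Literature Review and Our Contributions

**Monotone rewards.** For linear rewards with $N$ base arms, the optimal regret is $\tilde\Theta(\sqrt{BNT})$ [Kveton et al., 2015]. Chen et al. [2013; 2016] introduce the framework with non-linear rewards and an offline oracle, assuming monotonicity and bounded smoothness. Wang and Chen [2017] obtain $\tilde O(\sqrt{BNT})$ for monotone rewards under the Lipschitz condition used here.

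**Non-monotone rewards.** Wang and Chen [2018] and Perrault et al. [2020] analyze Thompson sampling with an exact oracle and Lipschitz rewards, without monotonicity. The bound of Perrault et al. for independent outcomes has a $T$-independent term of order up to $(B^2/\Delta)^{4B+2}$, where $\Delta$ is the smallest gap. Exponential lower bounds are known for Thompson sampling itself [Wang and Chen, 2018; Zhang and Combes, 2021], and a modified sampler avoids them for linear rewards [Zhang and Combes, 2024]. Our lower bounds apply to every polynomial-time policy.

For a non-monotone assortment problem, Cheung and Simchi-Levi [2017] use Lipschitz continuity to transfer per-item confidence bounds to all sets. They obtain an efficient $\tilde O(T^{2/3})$ policy, and a $\tilde O(\sqrt T)$ policy with per-item bonuses whose efficiency they leave open. Our two baseline upper bounds, Proposition 3.2 and Theorem 4.1(a), use the same arguments in the general model.

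**Stochastic probing.** Agarwal et al. [2024] convert offline algorithms for monotone probing problems into policies with $\tilde O(\sqrt T)$ regret. Sharper bounds are given by Hu and Ghuge [2026] and Zhuo and Nagarajan [2026]. Harada et al. [2026] replace monotonicity with another structural condition. These works concern product distributions, for which the expected reward is multilinear. They do not cover general Lipschitz rewards.

**Computational–statistical gaps.** Decatur et al. [1999] separate efficient from inefficient sample complexity under cryptographic assumptions, and Blanc et al. [2025] obtain trade-offs from NP-hardness. Our proofs use four known ideas:

- codes that correct errors while hiding their message from any few coordinates [Decatur et al., 1999];
- simulating a learner until it finds a satisfying assignment [Kane et al., 2022];
- the costly-observation argument for $T^{2/3}$ lower bounds [Cesa-Bianchi et al., 2006];
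- optimizing at the vertices of an $\ell_1$ confidence ball [Dani et al., 2008].

In contrast to partial monitoring, our hard instances contain informative super arms that are optimal or nearly so. The learner must pay for observations because finding these super arms is computationally hard.

## 3 Problem Definition

An instance has base arms $\mathcal N=\{1,\dots,N\}$ and a family $\mathcal S$ of super arms, each of size at most $B\le N$. It has a known reward function $r:\mathcal S\times[0,1]^N\to[0,B]$. Writing $\|x\|_S=\sum_{i\in S}|x(i)|$, we assume throughout that
$$|r(S,\mu)-r(S,\mu')|\le\|\mu-\mu'\|_S. \tag{1}$$

The outcome vectors $X_1,\dots,X_T\in[0,1]^N$ are i.i.d. with unknown mean $\mu^*$. In period $t$, the learner selects $S_t\in\mathcal S$ and observes $X_t(i)$ for $i\in S_t$. She earns a random reward with mean $r(S_t,\mu^*)$, which she may also observe. With $S^*$ a maximizer of $r(\cdot,\mu^*)$, her regret is
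$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=r(S^*,\mu^*)-r(S_t,\mu^*).$$
We write $\Delta$ for the smallest positive value of $r(S^*,\mu^*)-r(S,\mu^*)$ over $S\in\mathcal S$.

**Efficiency.** An instance is encoded by a string $I$ of length $|I|\ge N$, which does not contain $\mu^*$. Outcomes are rationals of polynomial length. A possibly randomized policy is *efficient* if, given $I$ and $T$, it runs in time polynomial in $|I|$ and $T$. A class of instances is *tractable* if it satisfies the following.

**Assumption 3.1.** (i) Membership in $\mathcal S$, and the value $r(S,\mu)$ at rational $\mu$, are computable in polynomial time. (ii) For every rational $\mu\in[0,1]^N$, an exact maximizer of $r(\cdot,\mu)$ is computable in polynomial time. (iii) The instance lists a *cover*, consisting of $M\le N$ super arms whose union is $\mathcal N$.

Without (iii), the regret of efficient policies can be linear (Appendix A).

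**Smoothness.** For $s\in[1,2]$, the reward is *$s$-smooth* if for all $S$ and $\mu$ there is a vector $\gamma$ supported on $S$ such that
$$|r(S,\mu')-r(S,\mu)-\langle\gamma,\mu'-\mu\rangle|\le\|\mu'-\mu\|_S^s\quad\text{for all }\mu'. \tag{2}$$
By (1), every reward is 1-smooth.

**The statistical benchmark.** Let $n_t(i)$ be the number of observations of arm $i$ before period $t$, and let $\hat\mu_t(i)$ be their average. Put $\Lambda=\lceil\log_2(2NT)\rceil$. Let $w_t(i)$ be a rational between $\sqrt{\Lambda/n_t(i)}$ and twice that number, and let $W_t(S)=\sum_{i\in S}w_t(i)$.

Let $\mathcal E$ be the event that $|\hat\mu_t(i)-\mu^*(i)|\le w_t(i)$ whenever $n_t(i)\ge1$. Hoeffding's inequality and a union bound give $\mathbb P[\mathcal E]\ge1-1/T$. Summing over the periods after all arms have been observed, the Cauchy–Schwarz inequality gives
$$\sum_tW_t(S_t)\le4\sqrt\Lambda\sum_i\sqrt{n_{T+1}(i)}\le4\sqrt{\Lambda BNT}. \tag{3}$$

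**Proposition 3.2.** *With unrestricted computation, some policy has regret at most $D:=BM+8\sqrt{\Lambda BNT}+B$.*

*Proof.* Play the cover once, and then maximize $r(S,\hat\mu_t)+W_t(S)$ in each period. On $\mathcal E$, (1) gives $\Delta_t\le2W_t(S_t)$. Apply (3). ∎

## 4 Efficient Policies and Their Limits

The policy Greedy$(n)$ plays each member of the cover $n$ times. In every later period, it plays a maximizer of $r(\cdot,\hat\mu_t)$. Our main result is that this policy is optimal among efficient ones.

**Theorem 4.1.** *(a) For $T\ge M$, Greedy$(\lceil(T/M)^{2/3}\rceil)$ has regret at most $7BM^{1/3}T^{2/3}$.*

*(b) There are a constant $c_0>0$ and a tractable class, with rewards concave in $\mu$, for which the following holds. Let $b,N,T$ be polynomially bounded positive integer functions of $B$, computable in time polynomial in $B$. Assume $b\le B\le N$ and $T\ge M:=\lceil N/b\rceil$. Suppose that, for all large $B$, an efficient policy satisfies*
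$$\mathrm{Reg}\le c_0BM^{1/3}T^{2/3}$$
*on all instances of the class with these parameters and independent Bernoulli outcomes. Then $\mathrm{NP}=\mathrm{RP}$.*

In the hard instances, every set of size at most $b$ is a super arm. The choice $b=1$ gives the worst-case rate $BN^{1/3}T^{2/3}$. The choice $b=B$ gives the rate $B^{2/3}N^{1/3}T^{2/3}$ for the plain cardinality constraint $\mathcal S=\{S:|S|\le B\}$.

**Smoother rewards.** The following policy interpolates between $T^{2/3}$ and $\sqrt T$. It calls the offline algorithm $2N$ times per period.

> **Algorithm 1:** Probe$(n)$
>
> 1. Play each member of the cover $n$ times. Then repeat Steps 2–4 in each remaining period $t$.
> 2. Set $\nu(i)=0$ if $\hat\mu_t(i)<Bw_t(i)$. Set $\nu(i)=1$ if $\hat\mu_t(i)>1-Bw_t(i)$. Otherwise set $\nu(i)=\hat\mu_t(i)$.
> 3. Let $\mathcal P$ consist of the $2N$ points obtained from $\nu$ by changing one coordinate $i$ to $\nu(i)\pm2B^2w_t(i)$, clipped to $[0,1]$.
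> 4. For each $y\in\mathcal P$, compute a maximizer $S_y$ of $r(\cdot,y)$. Play the $S_y$ with the largest value $r(S_y,y)$.

**Theorem 4.2.** *Let $s\in[1,2]$ be rational, and let $A=B^5N\Lambda$.*

*(a) For $s$-smooth rewards and a suitable $n$, Probe$(n)$ has regret*
$$O\big(A+A^{s/(2+s)}T^{2/(2+s)}\big).$$

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, there is a tractable $s$-smooth class on which no efficient policy has regret at most $|I|^dT^{2/(2+s)-\eta}$, for any constants $d,\eta>0$.*

*(c) For rewards convex in $\mu$, Probe$(16B^4\Lambda)$ has regret $O(A+\min\{\sqrt{AT},\,A\Lambda/\Delta\})$.*

**Logarithmic regret.** Smoothness restores the $\sqrt T$ rate at $s=2$, but it does not restore logarithmic regret with polynomial constants. Recall that the randomized Exponential Time Hypothesis (ETH) asserts that, for some $\sigma>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{\sigma v})$.

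**Theorem 4.3.** *Assume the randomized ETH. There is a tractable class, with 2-smooth concave quadratic rewards, on which no efficient policy satisfies*
$$\mathrm{Reg}\le f(B)\,(|I|\log_2T)^d\,\max\{1,1/\Delta\}^{\beta(B)} \tag{4}$$
*for all $T\ge2$ and all independent Bernoulli outcomes. Here $d$ is any constant, and $f,\beta$ are any computable positive integer functions with $\beta(B)=o(B)$.*

Thompson sampling has a bound of this form with $\beta(B)=O(B)$ [Perrault et al., 2020]. Its exponent is therefore optimal up to a constant factor.

**Resource constraints.** Suppose that playing $S$ also consumes $a(S,X_t)\in[0,B]$ units of a resource. The function $a(S,\cdot)$ is known, affine and non-decreasing, and it satisfies (1). Some super arm consumes nothing, and the expected total consumption must not exceed $BT/2$. Regret is now measured against $T$ times the value of $\mathrm{LP}(\mu^*)$, where
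$$\mathrm{LP}(\mu):\quad\max_\lambda\ \sum_S\lambda(S)r(S,\mu)\quad\text{s.t.}\quad\sum_S\lambda(S)a(S,\mu)\le B/2,$$
and $\lambda$ ranges over distributions on $\mathcal S$.

**Theorem 4.4.** *In this model, a regret of $3D=\tilde O(\sqrt{BNT}+BM)$ is achievable with unrestricted computation. However, Theorem 4.1(b) holds for a tractable class in which the rewards are non-decreasing in $\mu$ and $\mathrm{LP}(\mu)$ is solvable in polynomial time.*

Appendices C–F contain the proofs of Theorem 4.1(a) and Theorems 4.2–4.4.

## 5 Overview of the Proof for Theorem 4.1(b)

We encode a satisfying assignment of a formula in small perturbations of the means. The offline algorithm is given the means, so it can decode the assignment and verify it. A learner with small regret takes too few samples to decode it. She must still play a super arm that displays a satisfying assignment, so she must find one by computation. Lemmas 5.1–5.3 below are proved in Appendix B.

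**The encoding.** We use the following standard fact [Justesen, 1972; Spielman, 1996]. There is a rational $\rho\in(0,1)$ such that, for all large $m$, one can construct in polynomial time a linear code $C\subseteq\mathbb F_2^m$ of dimension at least $\rho m$. A polynomial-time decoder recovers each $z\in C$ from any word within Hamming distance $\rho m$ of $z$.

Fix a power of two $\delta\le1/4$ whose binary entropy is at most $\rho/4$. Call a matrix $H\in\mathbb F_2^{v\times m}$ *good* if, for $z$ uniform on $C$, the vector $Hz$ is uniform and is independent of every fixed set of at most $\delta m$ coordinates of $z$.

**Lemma 5.1.** *If $v\le\rho m/4$, a uniformly random $H$ is good with probability at least $1-2^{-\rho m/2}$.*

**The instances.** Take $b\le B\le N$ with $B$ large, and a power of two $q\ge1$. Define
$$m=\lfloor B/8\rfloor,\qquad G=\lfloor N/(2m)\rfloor,\qquad\epsilon=\frac{\delta}{32q},\qquad p_z(j)=\tfrac12+(2z_j-1)\epsilon .$$
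Then $m\ge B/16$ and $N/4\le Gm\le N/2$. Take also a formula $\phi$ on $v\le\rho m/4$ variables and a matrix $H\in\mathbb F_2^{v\times m}$.

There are $G$ groups of $m$ *signal* arms, denoted $(g,j)$. There are also $m$ *label* arms, and two blocks of $m$ *reference* arms, which matter only in Appendix A. The remaining arms, at least $N/8\ge2$ in number, are *safe*. The super arms are of three kinds.

- **Hidden.** For each group $g$ and each $z\in C$ with $\phi(Hz)=1$, the set $S_{g,z}$ consists of group $g$, the reference arms, and the label arms $j$ with $z_j=1$.
- **Safe.** The singleton of a safe arm pays $B/2$ deterministically.
- **Exploratory.** Every other set of size at most $b$ pays $0$.

The cover is a partition of $\mathcal N$ into $M=\lceil N/b\rceil$ sets of size at most $b$. The hidden rewards are
$$r(S_{g,z},\mu)=\frac B2+\rho m\epsilon-\sum_{j=1}^m|\mu(g,j)-p_z(j)|. \tag{5}$$
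They lie in $[0,B]$, satisfy (1), and are concave.

**Lemma 5.2.** *These instances form a tractable class. Moreover, for every $\mu$, each group has at most one hidden super arm with reward above $B/2$, and it can be found in polynomial time.*

**The test means.** For $Z=(z^1,\dots,z^G)\in C^G$, let $\mu^Z$ give group $g$ the means $p_{z^g}$. It gives the two reference blocks the means $\frac12-\epsilon$ and $\frac12+\epsilon$, and all other arms the mean $0$. Outcomes are independent Bernoulli variables.

We say that the hidden rewards have *height $h$* if $r(S_{g,z},\mu^Z)=B/2+h$ whenever $z^g=z$. Thus (5) has height $\rho m\epsilon$. The next two lemmas use nothing else about the hidden super arms, and they hold whatever feedback those super arms return.

Suppose that $\phi(x^*)=1$. Let $\mathbb P_0$ be the law of a run at $\mu^Z$ with $Z$ uniform on $C^G$. Let $\mathbb P_g$ be this law conditioned on $Hz^g=x^*$. Let $L_g$ count the observations of arms in group $g$ made through exploratory super arms. Define
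$$L=\delta mq^2/2,\qquad\mathcal F_g=\{\text{no hidden super arm is played, and }L_g\le L\}.$$

**Lemma 5.3.** *If $H$ is good, then $\mathbb P_0[\mathcal F_g]\le\mathbb P_g[\mathcal F_g]+1/4$ for every policy and every $g$.*

It follows that a policy with small regret finds a hidden super arm even when no assignment has been planted in the means.

**Lemma 5.4.** *Let $H$ be good, let $\phi$ be satisfiable, and let the height be $h$. Suppose a policy has regret at most*
$$R=\min\{\delta BMq^2/256,\ Th/8\}$$
*at every $\mu^Z$. Then, under $\mathbb P_0$, it plays a hidden super arm with probability at least $1/2$.*

*Proof.* An exploratory play loses at least $B/2$ and makes at most $b$ observations. Hence some group $g$ has $\mathbb E_0L_g\le2bR/(BG)$. Since $Gm\ge N/4$ and $M\le2N/b$, Markov's inequality gives
$$\mathbb P_0[L_g>L]\le\frac{4bR}{\delta BGmq^2}\le\frac{32R}{\delta BMq^2}\le\frac18 .$$

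Under $\mathbb P_g$, the optimal reward is at least $B/2+h$. A run without a hidden play then loses at least $Th$, so $\mathbb P_g[\mathcal F_g]\le R/(Th)\le1/8$. By Lemma 5.3,
$$\mathbb P_0[\text{no hidden play}]\le\mathbb P_0[\mathcal F_g]+\mathbb P_0[L_g>L]\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.\qquad∎$$

**Completing the proof.** Set $c_0=\rho\delta/2^{14}$. Given a formula $\phi$, choose a sufficiently large $B=O(|\phi|)$ with $B\ge|\phi|$ and $v\le\rho m/4$. Let $q$ be the least power of two that is at least $(T/M)^{1/3}$, so that $q<2(T/M)^{1/3}$. The height of (5) is at least $\rho\delta B/(512q)$, and therefore
$$R\ge2c_0BM^{1/3}T^{2/3}. \tag{6}$$

Draw $H$ and $Z$ uniformly, simulate the policy at $\mu^Z$, and accept as soon as it selects a hidden super arm. This takes polynomial time and requires no knowledge of a satisfying assignment.

If $\phi$ is unsatisfiable, there is no hidden super arm and we never accept. If $\phi$ is satisfiable, Lemmas 5.1 and 5.4 show that we accept with probability at least $1/4$. Hence $\mathrm{SAT}\in\mathrm{RP}$. ∎

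**An unconditional version.** Suppose the policy accesses the instance only through at most $Q$ calls to the routines of Assumption 3.1. Fix a good $H$, put $v=\lfloor\rho m/4\rfloor$, and let $\phi$ be the indicator of a uniformly random point of $\mathbb F_2^v$.

The simulation evaluates $\phi$ at most $NQ+T$ times, so it finds this point with probability at most $(NQ+T)2^{-v}$. By Lemma 5.4, a regret of at most $c_0BM^{1/3}T^{2/3}$ requires $NQ+T\ge2^{v-1}=2^{\Omega(B)}$. No complexity assumption is needed for this conclusion.

## 6 Conclusion and Future Directions

For Lipschitz combinatorial semi-bandits, an exact polynomial-time offline algorithm does not suffice for efficient learning at the statistical rate. Monotonicity, convexity and second-order smoothness each restore the $\sqrt T$ rate, while concavity does not.

Two questions remain. First, our hard classes are constructed for the reduction, and we do not know whether a commonly studied application exhibits the same gap. Second, Theorem 4.2 determines the exponent of $T$, but not the optimal dependence on $B$ when $s>1$.

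## Appendix A: A Discussion on the Model

**The cover is needed.** Delete the exploratory super arms from the construction and take $q=1$. The height is then $h=\Omega(B)$, and Assumption 3.1(i, ii) still holds.

Before its first hidden play, the policy sees only constants, so its behavior up to that play does not depend on $Z$. When $Hz^1$ satisfies $\phi$, a regret of at most $Th/2$ forces a hidden play with probability at least $1/2$. Thus, unless $\mathrm{NP}=\mathrm{RP}$, efficient policies have worst-case regret $\Omega(BT)$ at polynomial horizons.

**Rewards determined by the outcomes.** One may require the realized reward to be a known function of the observed outcomes. The lower bound for $b=1$ survives this requirement, if we use a coupling allowed by Chen et al. [2016]. Let $X(i)=\mathbf 1\{\xi\le\mu(i)\}$ for a single uniform $\xi\in[0,1]$. Then $\mathbb E|X(i)-X(j)|=|\mu(i)-\mu(j)|$.

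Let $\mu_0(l)$ and $\mu_1(l)$ denote the means in the two reference blocks. Replace (5) by
$$r(S_{g,z},\mu)=\frac B2+\frac\rho4\sum_{l=1}^m\big(\mu_1(l)-\mu_0(l)\big)-\frac1{2m}\sum_{j,l=1}^m|\mu(g,j)-\mu_{z_j}(l)|.$$
This reward is concave, lies in $[0,B]$, and satisfies (1). It also satisfies $r(S,\mu)=\mathbb E\,r(S,X)$, where $r(S,X)$ is a quadratic polynomial in the binary outcomes.

Let $\bar\mu_0,\bar\mu_1$ be the block averages. By Jensen's inequality, a reward above $B/2$ implies
$$\sum_j|\mu(g,j)-\bar\mu_{z_j}|<\rho m(\bar\mu_1-\bar\mu_0)/2.$$
Rounding group $g$ at the threshold $(\bar\mu_0+\bar\mu_1)/2$ then recovers $z$ with fewer than $\rho m$ errors. So the proof of Lemma 5.2 applies.

Non-hidden super arms have at most one element, so the coupling does not affect their feedback. Lemma 5.4 therefore applies with height $\rho m\epsilon/2$. The spare factor of 2 in (6) absorbs the smaller height.

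## Appendix B: Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Fix a non-zero $\alpha\in\mathbb F_2^v$, and a vector $u\in\mathbb F_2^m$ of weight at most $\delta m$. The vector $H^\top\alpha+u$ is uniform, so it is orthogonal to $C$ with probability at most $2^{-\rho m}$. There are at most $2^{\rho m/4}\cdot2^{\rho m/4}$ such pairs $(\alpha,u)$. With probability at least $1-2^{-\rho m/2}$, none of these vectors is orthogonal to $C$.

In that case, $\mathbb E_z(-1)^{\alpha\cdot Hz+u\cdot z}=0$ for all such pairs. For $|J|\le\delta m$, Fourier inversion gives
$$\mathbb P[z_J=y,\ Hz=x]=2^{-|J|-v}\sum_{u\in\mathbb F_2^J}\sum_{\alpha\in\mathbb F_2^v}(-1)^{u\cdot y+\alpha\cdot x}\,\mathbb E_z(-1)^{u\cdot z_J+\alpha\cdot Hz}.$$
Only the terms with $\alpha=0$ survive, so this equals $2^{-v}\,\mathbb P[z_J=y]$. Hence $H$ is good. ∎

### B.2 Proof of Lemma 5.2

To test whether a set is hidden, read off $g$ and $z$, and check that $z\in C$ and $\phi(Hz)=1$. This gives membership and evaluation in polynomial time.

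Given $\mu$ and $g$, put $y_j=\mathbf 1\{\mu(g,j)>1/2\}$. If $y_j\ne z_j$, then $|\mu(g,j)-p_z(j)|\ge\epsilon$. By (5), the inequality $r(S_{g,z},\mu)>B/2$ implies that $y$ and $z$ differ in fewer than $\rho m$ coordinates. Thus $z$ is the output of the decoder on $y$.

To maximize the reward, run the decoder once for each group, and discard outputs that do not define hidden super arms. Return the best among the remaining candidates and one safe singleton. ∎

### B.3 Proof of Lemma 5.3

Let $P_0$ and $P_1$ be the laws of $q^2$ independent Bernoulli variables with means $\frac12-\epsilon$ and $\frac12+\epsilon$, respectively. Their Kullback–Leibler divergence is at most $16\epsilon^2q^2$. By Pinsker's inequality, their total variation distance $\theta$ is at most $3\epsilon q\le\delta/8$. We can therefore write
$$P_0=(1-\theta)P'+\theta P'_0,\qquad P_1=(1-\theta)P'+\theta P'_1$$
for some distributions $P',P'_0,P'_1$.

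We simulate the run using queries to the coordinates of $z=z^g$. The simulator draws the other codewords itself. It flags each arm $(g,j)$ independently with probability $\theta$, and generates the observations of that arm as follows.

- If the arm is not flagged, its first $q^2$ observations are drawn from $P'$, without a query.
- If the arm is flagged, the simulator queries $z_j$ and draws these observations from $P'_{z_j}$.
- If more than $q^2$ observations are needed, it queries $z_j$ and draws the additional ones with mean $p_z(j)$.

For every $z$, the observations have the correct law.

If the policy selects a hidden super arm, or one that would make $L_g>L$, the simulator outputs 0 before supplying the feedback. If it reaches the end of the horizon, it outputs 1. Under either law of $z$, it outputs 1 with exactly the probability of $\mathcal F_g$.

Now modify the simulator to output 0 immediately if more than $\delta m/2$ arms are flagged. By Markov's inequality, this lowers the probability of output 1 by at most $1/4$. At most $L/q^2=\delta m/2$ arms of group $g$ are observed more than $q^2$ times. The modified simulator thus queries at most $\delta m$ coordinates.

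Once its randomness is fixed, the modified simulator is a decision tree, and each leaf fixes at most $\delta m$ coordinates of $z$. Since $H$ is good, conditioning on $Hz=x^*$ changes the probability of no leaf. It therefore outputs 1 with the same probability $\pi$ under both laws, and
$$\mathbb P_0[\mathcal F_g]\le\pi+\tfrac14\le\mathbb P_g[\mathcal F_g]+\tfrac14.\qquad∎$$

## Appendix C: Proof of Theorem 4.1(a)

The successive observations of arm $i$, extended by fresh draws if necessary, form an i.i.d. sequence. Let $e_i(\ell)$ be the absolute error of the average of the first $\ell$ of them. We use three bounds:
$$\mathbb E\,e_i(\ell)\le\frac1{2\sqrt\ell},\qquad\mathbb E\,e_i(\ell)^4\le\frac1{\ell^2},\qquad\mathbb E\sup_{\ell\ge n}e_i(\ell)\le\frac1{\sqrt n}.$$
The first holds because each observation has variance at most $1/4$. The second follows by integrating Hoeffding's tail bound. The third is Doob's $L^2$ inequality for the reverse martingale of averages.

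The initial phase costs at most $BMn$. In a later period, (1) and the choice of $S_t$ give
$$\Delta_t\le\|\hat\mu_t-\mu^*\|_{S^*}+\|\hat\mu_t-\mu^*\|_{S_t}.$$
The first terms sum to at most $BT/\sqrt n$ in expectation.

The second terms sum to at most $BT$ quantities $e_i(\ell)$, with distinct pairs $(i,\ell)$. Put $\kappa=BT/N$, which is at least 1 because $N\le BM\le BT$. The pairs with $\ell\le\kappa$ contribute at most $N\sqrt\kappa$ in expectation. For the other pairs, use $x\le\kappa^{-1/2}+\kappa^{3/2}x^4$ and $\sum_{\ell>\kappa}\ell^{-2}\le2/\kappa$. They contribute at most
$$BT\kappa^{-1/2}+2N\sqrt\kappa=3N\sqrt\kappa.$$

Altogether,
$$\mathrm{Reg}\le BMn+BT/\sqrt n+4\sqrt{BNT}.$$
Take $n=\lceil(T/M)^{2/3}\rceil$. Since $N\le BM$ and $M\le T$, the three terms are at most $2$, $1$ and $4$ times $BM^{1/3}T^{2/3}$, respectively. ∎

## Appendix D: Proof of Theorem 4.2

### D.1 The upper bounds

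Let $n=\lceil16B^4\Lambda x\rceil$ with $x\ge1$. After the initial phase, $w_t(i)\le1/(2B^2\sqrt x)$ for all $i$.

**Lemma D.1.** *On $\mathcal E$, the following hold in each later period, for each non-empty $S\in\mathcal S$.*

*(i) On the coordinates in $S$, the vector $\mu^*$ is a convex combination of points of $\mathcal P$.*

*(ii) Every $y\in\mathcal P$ satisfies $\|y-\mu^*\|_S\le\min\{4B^2W_t(S),\,2/\sqrt x\}$.*

*Proof.* For $i\in S$, let $y^i$ be $\nu$ with coordinate $i$ changed to $\nu(i)+|S|(\mu^*(i)-\nu(i))$. The average of these $|S|$ points agrees with $\mu^*$ on $S$. For (i), it suffices to show that $y^i$ lies between the two points of $\mathcal P$ that change coordinate $i$. That is, $y^i(i)$ must lie in $[0,1]$ and within $2B^2w_t(i)$ of $\nu(i)$.

If coordinate $i$ was not rounded in Step 2, then $|y^i(i)-\nu(i)|\le Bw_t(i)$. Also $\nu(i)$ is at least that far from both $0$ and $1$, so the claim holds.

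If it was rounded to $0$, then $\mu^*(i)\le(B+1)w_t(i)$. Hence
$$0\le y^i(i)=|S|\mu^*(i)\le2B^2w_t(i)\le1.$$
Rounding to $1$ is symmetric. This proves (i).

In all cases $|\nu(i)-\mu^*(i)|\le2Bw_t(i)$. Therefore
$$\|y-\mu^*\|_S\le2BW_t(S)+2B^2\max_{i\in S}w_t(i),$$
which implies (ii). ∎

**Proving (a).** Apply (2) for $S^*$ at $\mu^*$, and average over the convex combination in Lemma D.1(i). The linear terms cancel, so
$$\max_{y\in\mathcal P}r(S^*,y)\ge r(S^*,\mu^*)-(2/\sqrt x)^s. \tag{7}$$
If $S^*$ is empty, its reward is constant and (7) is trivial.

Let $y_t$ be the point selected in Step 4. Then $r(S_t,y_t)$ is at least the left side of (7). By (1) and Lemma D.1(ii),
$$\Delta_t\le4x^{-s/2}+4B^2W_t(S_t).$$
The initial phase costs at most $BMn\le17Ax$, and the failure of $\mathcal E$ contributes at most $B$. By (3),
$$\mathrm{Reg}\le17Ax+4Tx^{-s/2}+16\sqrt{AT}+B.$$
The choice $x=\max\{1,(T/A)^{2/(2+s)}\}$ proves (a).

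**Proving (c).** Take $x=1$. By (1), the function $r(S^*,\cdot)$ depends only on the coordinates in $S^*$. Convexity and Lemma D.1(i) therefore give (7) with no error term. Thus $\Delta_t\le4B^2W_t(S_t)$, and the regret is $O(A+\sqrt{AT})$.

Moreover, on $\mathcal E$, summing over the periods after the initial phase gives
$$\sum_t\Delta_t\le\frac1\Delta\sum_t\Delta_t^2\le\frac{64B^5\Lambda}\Delta\sum_t\sum_{i\in S_t}\frac1{n_t(i)}\le\frac{64A(1+\ln T)}\Delta.\qquad∎$$

### D.2 The lower bound

Use the construction of Section 5 with $N=B$ and $b=1$. Let $h$ be a power of two in $(\epsilon^s/8,\epsilon^s/4]$. Replace (5) by
$$r(S_{g,z},\mu)=\frac B2+h\,\psi\!\left(\frac{\mu(g,\cdot)-p_z}{\epsilon}\right),\qquad\psi(u)=\max\{0,1-\|u\|_2^2\}^2 .$$

The gradient of $\psi$ has Euclidean norm at most 2 and is 8-Lipschitz. Since $2h/\epsilon\le1$, condition (1) holds. The first-order Taylor remainder of $\psi$ over a distance $\zeta$ is at most $\min\{4\zeta,4\zeta^2\}\le4\zeta^s$. Since $4h\le\epsilon^s$, condition (2) holds.

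A reward above $B/2$ forces $|\mu(g,j)-p_z(j)|<\epsilon$ for every $j$. Rounding then determines $z$, so the class is tractable.

Suppose an efficient policy has regret at most $|I|^dT^{2/(2+s)-\eta}$. Given $\phi$, choose $B$ as in Section 5. Put $K=\lceil(3d+1)/\eta\rceil$. Let $q$ be a power of two in $[B^K,2B^K)$, and let $T=\lceil q^{2+s}\rceil$.

For large $B$ we have $|I|\le B^3$, so the regret is at most
$$2B^{3d}q^{2-\eta}\le2q^2/B.$$
On the other hand, $h\ge(\delta/32)^2q^{-s}/8$. The threshold $R$ of Lemma 5.4 is therefore at least a positive constant times $q^2$, and the lemma applies for large $B$. Since $T$ is polynomial in $B$, the simulation of Section 5 places SAT in RP. ∎

## Appendix E: Proof of Theorem 4.3

Under the randomized ETH, no bounded-error algorithm decides whether a graph on $V$ vertices has a $k$-clique in time $F(k)V^{o(k)}$, for any computable $F$. This follows from the deterministic reduction of Chen et al. [2006].

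**The instances.** Take a graph on $\{1,\dots,V\}$, an integer $2\le k\le V$, and a power of two $U\ge20V$. Put $\epsilon=U^{-3}$ and $B=2k$. There are $V$ vertex arms, $k$ signal arms with means $\mu(1),\dots,\mu(k)$, and one safe arm.

All singletons are super arms. The safe singleton pays $k$ deterministically, and the others pay $0$. For each clique $u_1<\dots<u_k$, a hidden super arm consists of these vertices and all signal arms. Its reward is
$$k+\frac12\Big(\epsilon^2-\sum_{j=1}^k\big(\mu(j)-\tfrac12-2\epsilon u_j\big)^2\Big).$$
This is a concave quadratic with values in $[0,B]$. It satisfies (1), and it satisfies (2) with $s=2$.

A reward above $k$ forces $|\mu(j)-\frac12-2\epsilon u_j|<\epsilon$ for all $j$, which determines $u_1,\dots,u_k$. The offline algorithm rounds the means, tests whether the result is a clique, and compares its reward with $k$. The class is therefore tractable.

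**The reduction.** Assume (4), with $d\ge1$, and write $\beta=\beta(B)$. Set $T=U^{7\beta+14}$. Let $U\ge20V$ be the least power of two such that
$$R_0:=f(B)(|I|\log_2T)^d\le U/10.$$
We have $|I|=O(V^2+\log U)$ and $(\log U)^{2d}=O(\sqrt U)$. Hence $U\le F_1(k)V^{4d}$ for a computable $F_1$.

Simulate the policy with signal means $1/2$ and all other means $0$. Accept as soon as it selects a hidden super arm, or makes its $(U+1)$-th selection of a signal singleton. Reject otherwise. The running time is at most
$$F_2(k)V^{O(\beta(2k))}=F_2(k)V^{o(k)}$$
for a computable $F_2$.

**Graphs without a clique.** Every suboptimal super arm has gap $k\ge1$, so the regret is at most $R_0$. By Markov's inequality, we accept with probability at most $R_0/U\le1/10$.

**Graphs with a clique.** Fix a clique $u$, and consider first the signal means $\mu(j)=\frac12+2\epsilon u_j$. The hidden super arm of $u$ is optimal, and $\Delta=\epsilon^2/2\ge U^{-7}$. A rejecting run loses at least $T\Delta$. At these means, the probability of rejection is therefore at most
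$$\frac{R_0\Delta^{-\beta}}{T\Delta}\le\frac{(U/10)\,U^{7\beta+7}}{U^{7\beta+14}}\le\frac1{10}.$$

The test uses at most $U$ signal observations. Each can be coupled to a fair coin, with disagreement probability at most $2\epsilon V$. The actual simulation thus rejects with probability at most $1/10+2\epsilon VU\le1/5$.

We have obtained a bounded-error algorithm for $k$-clique that contradicts the randomized ETH. ∎

## Appendix F: Proof of Theorem 4.4

**The upper bound.** We use an optimistic linear program with a reduced budget, as in Agrawal and Devanur [2014] and Cheung and Simchi-Levi [2017]. Put $\omega=2D/(BT)$. If $\omega>1$, always play a super arm that consumes nothing. The regret is then at most $BT<2D$.

Otherwise, play the cover once. In each later period, sample from an optimal solution of the program with rewards $r(S,\hat\mu_t)+W_t(S)$, consumptions $a(S,\hat\mu_t)-W_t(S)$, and budget $(1-\omega)B/2$.

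Suppose the confidence bounds of period $t$ hold. Mixing an optimal solution of $\mathrm{LP}(\mu^*)$ with the zero-consumption super arm shows that the optimistic value is at least $1-\omega$ times the value of $\mathrm{LP}(\mu^*)$. Also, the true reward and consumption of each $S$ are within $2W_t(S)$ of their optimistic versions.

In each period the confidence bounds fail with probability at most $1/T$. By (3), the expected total consumption is at most $(1-\omega)BT/2+D=BT/2$. The regret is at most $\omega BT+D=3D$.

**The lower bound.** Start from the instances of Section 5, with reward $r$. Let one safe singleton consume $B$, and let all other non-hidden super arms consume $0$. For hidden super arms, define
$$a(S_{g,z},\mu)=\frac B2+\sum_j\big(\mu(g,j)-p_z(j)\big).$$
Give every super arm the new reward $\tilde r=(r+a)/2$. In particular,
$$\tilde r(S_{g,z},\mu)=\frac{B+\rho m\epsilon}2-\sum_j\max\{0,\,p_z(j)-\mu(g,j)\}.$$
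This function is non-decreasing and concave, and it satisfies (1). The consuming safe singleton always maximizes $\tilde r$, so Assumption 3.1 holds.

Any super arm with $r\le B/2$ can be replaced by a mixture of two safe singletons with the same consumption and at least the same $\tilde r$. By Lemma 5.2, $\mathrm{LP}(\mu)$ thus reduces to at most $G+2$ columns, which can be found in polynomial time. Hence it is polynomial-time solvable.

At $\mu^Z$, a hidden super arm $S_{g,z}$ with $r>B/2$ must have $z=z^g$, so its expected consumption is exactly $B/2$. If there is no such super arm, an even mixture of the consuming safe singleton and another safe singleton maximizes $r$ and consumes $B/2$. In both cases, the value of $\mathrm{LP}(\mu^Z)$ is at least
$$\tfrac12\big(\max_Sr(S,\mu^Z)+B/2\big).$$

For any policy that respects the budget,
$$\mathbb E\sum_t\tilde r(S_t,\mu^Z)\le\tfrac12\Big(\mathbb E\sum_tr(S_t,\mu^Z)+BT/2\Big).$$
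Subtracting, we see that the regret of its selections with respect to $r$ is at most twice its regret in the constrained problem.

If the latter is at most $c_0BM^{1/3}T^{2/3}$, then (6) and Lemma 5.4 apply. The simulation of Section 5 gives $\mathrm{NP}=\mathrm{RP}$. ∎
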